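\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\Ib}{\bar{I}}
\newcommand{\Floc}{\mathcal{F}^0_{local}}

\title{A Short Proof of Fast Rates for\\ Generalized Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the fast convergence rates of Haris, Simon and Shojaie for generalized sparse additive models. The proof covers general convex losses, misspecified models and a local margin condition, and it gives the original constants in the oracle inequality. That inequality follows from examining one point on a level set of the error, with no case distinction and no preliminary localization of the estimator. The empirical process is controlled by a one-step net argument, which replaces Dudley's entropy bound and treats the parametric and nonparametric rates together.
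\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we revisit the theory of additive regression with many covariates. The data are independent responses $y_1,\ldots,y_n\in\mathbb{R}$, observed at fixed points $\bs{x}_1,\ldots,\bs{x}_n\in\mathbb{R}^p$. A generalized additive model describes the mean of $y_i$, on the scale of a link function, by
\[
f(\bs{x}_i)=\beta+\sum_{j=1}^p f_j(x_{ij}).
\]
When $p$ is large, one looks for a fit in which most components vanish and the others are smooth. The generalized sparse additive model (\texttt{GSAM}) of \citet{haris} does so by solving
\begin{equation}
\label{eq:est}
\wh{f}\gets\underset{\beta\in\mathbb{R},\ f_1,\ldots,f_p\in\mathcal{F}}{\operatorname{argmin}}\ -\frac1n\sum_{i=1}^n\ell\big(y_i,f(\bs{x}_i)\big)+\lambda\sum_{j=1}^p\|f_j\|_n+\lambda^2\sum_{j=1}^pP_{st}(f_j).
\end{equation}
Here $-\ell$ is a convex loss, $\|\cdot\|_n$ is the empirical $L^2$ norm, and $P_{st}$ is a semi-norm, such as a Sobolev or total variation semi-norm.

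Estimators of this kind have been analyzed for least squares \citep{meier,tan} and for reproducing kernel Hilbert spaces \citep{koltchinskii,raskutti}. The main theorem of \citet{haris} allows both a general loss and a general semi-norm. With $s$ active components, it bounds the excess risk by a multiple of $\max(s\xi_n,s\log p/n)$, where $\xi_n$ is the rate for a single component. It consists of an oracle inequality on an event $\mathcal{T}$ (their Theorems 2 and 3) and the rates obtained once $\mathcal{T}$ is shown to be likely (their Corollary 2). All such numbers refer to the arXiv version of March 2019.

We simplify the proof of both parts. For the first, we move from the oracle towards $\wh f$ and stop where the error equals the claimed bound. The margin and compatibility conditions both apply at that point, and they show that it cannot exist. For the second, we use the fact that the unit ball of the penalty is convex and symmetric. The error of a net approximation then lies in a multiple of the same ball, so the supremum of the noise can be bounded in terms of itself. No result from empirical process theory is needed.

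Section~\ref{sec:framework} fixes the setting and compares our argument with earlier ones. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:oracle} and~\ref{app:T}.

\section{Framework for Additive Models}
\label{sec:framework}

Throughout, $\theta\mapsto-\ell(y,\theta)$ is convex on $\mathbb{R}$, and the expectations $\E\ell(y_i,\theta)$ are finite. The class $\mathcal{F}$ is a convex cone, and $P_{st}$ is a semi-norm on its linear span. We allow $P_{st}$ to take the value $\infty$, so that it may be the convex indicator of a subspace. An additive function always comes with its decomposition $(\beta,f_1,\ldots,f_p)$, and linear operations act on each entry. The functions denoted by $f$ and $f^*$ have components in $\mathcal{F}$, and $h$ denotes a difference of two such functions. We write $\langle g,g'\rangle_n=n^{-1}\sum_ig_ig_i'$ and $\|g\|_n^2=\langle g,g\rangle_n$, where a function stands for the vector of its values on the sample.

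\subsection{Relationship to Existing Proofs}
\label{sec:previous}

For the oracle inequality, \citet[Appendix D]{haris} adapt the lasso argument of \citet[Chapter 6]{buhlmann}; see also \citet{geer2008,geer2013}. They shrink $\wh f$ into a ball of the penalty around the oracle, and distinguish two cases, only one of which leads to the cone in the compatibility condition. In each case they deduce that $\wh f$ itself lies in the ball, and then run the argument a second time. The least squares analysis of \citet{tan} needs no localization, but it does not cover a general loss with a local margin condition.

We keep the standard ingredients of these proofs: the basic inequality along a segment, the triangle inequality for the penalty, and the convex conjugate. What we change is the point at which they are applied, and this removes both the cases and the second pass. Arguing on the boundary of a neighborhood is familiar in convex estimation \citep[e.g.,][]{lecue}, and level sets of a penalized excess risk are used by \citet{wainwright} to study concentration. Our observation is that a suitable level set forces the local condition and the cone condition simultaneously.

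For the event $\mathcal{T}$, \citet[Appendix E]{haris} quote a deviation form of the chaining bound of \citet{dudley}, namely Corollary 8.3 of \citet{geer2000}. They then evaluate an entropy integral for each type of entropy bound. \citet{tan} also work with an entropy integral. From these two papers we take the reduction to the unit ball of the combined penalty, followed by a union bound over components.

In place of the chaining bound we prove Lemma~\ref{lem:net}. Up to constants, its statement is a special case of Dudley's. Its proof extends the usual net argument for the norm of a random matrix \citep[Section 4.4]{vershynin}; absorbing a multiscale quantity into its own bound is also the idea of the contraction principle of \citet{handel}. Unrolling our recursion would produce a chain, but we never need to unroll it. There is thus no telescoping sum, no allocation of probabilities among scales, and no entropy integral.

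\section{Theoretical Results}
\label{sec:theory}

We first state the deterministic bound, and then the rates that follow from it under sub-Gaussian noise.

\subsection{Definitions and Notation}

Let $\mathbb{P}_n\ell(f)=n^{-1}\sum_i\ell(y_i,f(\bs{x}_i))$, and let $\mathbb{P}\ell(f)$ be its expectation. The target $f^0$ minimizes $-\mathbb{P}\ell$ over a class $\mathcal{F}^0$, and it need not be additive. The excess risk and the empirical process are
\[
\risk(f)=\mathbb{P}\ell(f^0)-\mathbb{P}\ell(f),\qquad \nu_n(f)=\mathbb{P}\ell(f)-\mathbb{P}_n\ell(f).
\]
Fix any additive function $f^*$, which we call the oracle. Let $S=\{j:f_j^*\neq0\}$ and $s=|S|$. For $h=\beta+\sum_jh_j$, put
\[
I(h)=\sum_{j=1}^p\big\{\|h_j\|_n+\lambda P_{st}(h_j)\big\},\qquad
\Ib(h)=|\beta|+I(h),\qquad
J(h)=\frac{|\beta|}{2}+\sum_{j\in S}\|h_j\|_n.
\]
In this notation, $\wh f$ minimizes $-\mathbb{P}_n\ell+\lambda I$. The following conditions come from \citet{haris}. The first two refer to a common norm $\|\cdot\|$.

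\begin{definition}[Compatibility Condition]
\label{def:comp}
The set $S$ satisfies the compatibility condition with constant $\phi>0$ if $\Ib(h)\le4J(h)$ implies $J(h)\le\sqrt{s}\,\|h\|/\phi$.
\end{definition}

Written out, $\Ib(h)\le4J(h)$ is the usual cone condition
\[
\sum_{j\notin S}\|h_j\|_n+\lambda\sum_{j=1}^pP_{st}(h_j)\le|\beta|+3\sum_{j\in S}\|h_j\|_n.
\]

\begin{definition}[Margin Condition]
Let $G$ be strictly convex on $[0,\infty)$ with $G(0)=0$. A set $\Floc\subset\mathcal{F}^0$ satisfies the margin condition if $\risk(f)\ge G(\|f-f^0\|)$ for every $f\in\Floc$. We write $H(v)=\sup_{u\ge0}\{uv-G(u)\}$ for the convex conjugate of $G$.
\end{definition}

Note that $H\ge0$, and that $\risk\ge0$ on $\Floc$ by the definition of $f^0$.

\begin{definition}[Entropy Bounds]
\label{def:ent}
Let $N(r,\mathcal{B})$ be the least number of $\|\cdot\|_n$-balls of radius $r$ that cover $\mathcal{B}$. Let $\mathcal{B}_j=\{f_j\in\mathcal{F}:\|f_j\|_n+\lambda P_{st}(f_j)\le1\}$, evaluated on the $j$-th covariate. The entropy is logarithmic, respectively polynomial with exponent $\alpha\in(0,2)$, if for all $j$ and all $r\in(0,1]$,
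\[
\log N(r,\mathcal{B}_j)\le A_0T_n\log(1+1/r),\qquad\text{respectively}\qquad\log N(r,\mathcal{B}_j)\le A_0(r\lambda)^{-\alpha}.
\]
\end{definition}

\subsection{Main Results}
\label{sec:main}

\begin{theorem}[Fast Rates]
\label{thm:main}
Let $\lambda\ge4\rho>0$, and let $M^*\in(0,\infty)$ be given by
\begin{equation}
\label{eq:M}
\rho M^*=\risk(f^*)+H\Big(\frac{8\lambda\sqrt s}{\phi}\Big)+2\lambda^2\sum_{j\in S}P_{st}(f_j^*).
\end{equation}
Assume the compatibility condition for $S$ and the margin condition for $\Floc=\{f:\Ib(f-f^*)\le M^*\}$. Then, on the event
\[
\mathcal{T}=\Big\{\sup_{f\in\Floc}|\nu_n(f)-\nu_n(f^*)|\le\rho M^*\Big\},
\]
we have
\begin{equation}
\label{eq:oracle}
\risk(\wh f)+\lambda\Ib(\wh f-f^*)\le4\rho M^*.
\end{equation}
For a quadratic margin $G(u)=cu^2$ we have $H(v)=v^2/(4c)$, and the bound reads
\begin{equation}
\label{eq:quad}
\risk(\wh f)+\lambda\Ib(\wh f-f^*)\le4\risk(f^*)+\frac{64s\lambda^2}{c\phi^2}+8\lambda^2\sum_{j\in S}P_{st}(f_j^*).
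\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\mathcal{F}$ be closed under differences, and let $-\ell(y,\theta)=ay\theta+b(\theta)$ with $a\ne0$. Suppose that
\begin{equation}
\label{eq:subg}
\max_{i}K^2\big[\E\exp\{(y_i-\E y_i)^2/K^2\}-1\big]\le\sigma_0^2,
\end{equation}
and that one of the following holds:
\begin{enumerate}
\item the entropy is logarithmic, in which case we set $\xi_n=T_n/n$ and $\alpha=1$;
\item the entropy is polynomial with exponent $\alpha$, in which case we set $\xi_n=n^{-2/(2+\alpha)}$.
\end{enumerate}
Put $\sigma^2=a^2(K^2+\sigma_0^2)$, $c_\alpha=16^{\alpha/(2-\alpha)}$ and $\kappa^2=\max\{1,16\sigma^2(1+c_\alpha A_0)\}$. If $\rho^2\ge\kappa^2\max(\xi_n,\log p/n)$, then \eqref{eq:oracle} holds with probability at least
\begin{equation}
\label{eq:prob}
1-2\exp\Big(-\frac{n\rho^2}{2\sigma^2}\Big)-\exp\Big(-\frac{n\rho^2}{16\sigma^2}\Big).
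\end{equation}
Suppose in addition that the margin is quadratic, $\lambda^2\asymp\kappa^2\max(\xi_n,\log p/n)$, $\risk(f^*)=O(s\lambda^2/\phi^2)$ and $\sum_{j\in S}P_{st}(f_j^*)=O(s)$. Then, with the same probability,
\begin{equation}
\label{eq:rate}
\risk(\wh f)+\lambda\Ib(\wh f-f^*)\precsim\max\Big(s\xi_n,\ s\frac{\log p}{n}\Big),
\end{equation}
where $\precsim$ hides a factor depending only on $\kappa$, $c$, $\phi$ and the constants implicit in these assumptions.
\end{corollary}

\subsection{Recovering the Original Statements}

Since $I\le\Ib$, the bounds \eqref{eq:quad}, \eqref{eq:oracle} and \eqref{eq:rate} contain Theorem 2, Theorem 3 and both cases of Corollary 2 of \citet{haris}, respectively. Our hypotheses are slightly weaker. They take $\lambda\ge8\rho$, and they state Definitions~\ref{def:comp} and~\ref{def:ent} for every weight $\gamma>0$ on $P_{st}$, of which we need only $\gamma=\lambda$. The only property of $\wh f$ that we use is that its objective value does not exceed that of $f^*$. The results therefore remain true if \eqref{eq:est} carries further constraints that $f^*$ satisfies, such as centered components or a bounded intercept.

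\medskip
\noindent\textbf{Note on two conventions:} We have made explicit two requirements of the original proof. The first is closure of $\mathcal{F}$ under differences, which makes the cone a linear space. \citet{haris} point out their use of it at the end of their Section 4.2; we need it only for the corollary. The second is $M^*>0$, without which their interpolation weight vanishes. It is automatic for a quadratic margin, because compatibility applied to a constant function forces $s\ge1$.

\section{Conclusion}
\label{sec:conclusion}

We derived the fast rates for \texttt{GSAM}s from two uses of convexity. Convexity of the objective reduces the oracle inequality to a calculation at one point, and convexity of the penalty ball reduces the maximal inequality to one net approximation. The second step also uses symmetry. As in \citet{haris}, the rates therefore do not extend to one-sided constraints such as monotonicity.

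\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:oracle}

\begin{proof}
Write $B=\rho M^*$ and $v=8\lambda\sqrt s/\phi$, and note that the three terms on the right of \eqref{eq:M} are nonnegative. Suppose that $\mathcal{T}$ occurs and \eqref{eq:oracle} fails.

The function $f\mapsto|\risk(f)|+\lambda\Ib(f-f^*)$ is continuous on the segment from $f^*$ to $\wh f$, because $\risk$ is finite and convex on the whole line and both endpoints have finite penalty. It is at most $B$ at $f^*$ and exceeds $4B$ at $\wh f$, so it equals $4B$ at some $f$ on the segment. Let $h=f-f^*$. Then $\Ib(h)\le4B/\lambda\le M^*$. Hence $f\in\Floc$, $\risk(f)\ge0$, and
\begin{equation}
\label{eq:level}
\risk(f)+\lambda\Ib(h)=4B.
\end{equation}

By convexity, the objective in \eqref{eq:est} is no larger at $f$ than at $f^*$. On $\mathcal{T}$ this gives
\[
\risk(f)+\lambda\{I(f)-I(f^*)\}\le\risk(f^*)+\nu_n(f^*)-\nu_n(f)\le\risk(f^*)+B.
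\]
For $j\notin S$ we have $h_j=f_j$. For $j\in S$ we have $\|f_j^*\|_n\le\|f_j\|_n+\|h_j\|_n$ and $P_{st}(h_j)\le P_{st}(f_j)+P_{st}(f_j^*)$. Summing over $j$ and adding the intercept gives
\[
\Ib(h)\le I(f)-I(f^*)+2J(h)+2\lambda\sum_{j\in S}P_{st}(f_j^*).
\]
Inserting the last two displays in \eqref{eq:level} and using \eqref{eq:M}, we get $4B\le2B+2\lambda J(h)$, that is, $B\le\lambda J(h)$.

In particular $\Ib(h)\le4B/\lambda\le4J(h)$, so the compatibility condition applies to $h$. Together with $uv\le H(v)+G(u)$ and the margin condition at $f^*$ and $f$, it yields
\[
8B\le8\lambda J(h)\le v\|f^*-f^0\|+v\|f-f^0\|\le\underbrace{2H(v)+\risk(f^*)}_{\le\,2B}+\underbrace{\risk(f)}_{\le\,4B}\le6B.
\]
This contradicts $B>0$.
\end{proof}

\section{The Set $\mathcal{T}$}
\label{app:T}

Let $\e_i=a(y_i-\E y_i)$. We use \eqref{eq:subg} through its standard consequence
\begin{equation}
\label{eq:mgf}
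\E\exp\big(t\langle\e,g\rangle_n\big)\le\exp\Big(\frac{t^2\sigma^2\|g\|_n^2}{2n}\Big),\qquad t\in\mathbb{R},\ g\in\mathbb{R}^n.
\end{equation}
To verify the constant, let $z=y_i-\E y_i$. Taylor's theorem and the inequalities $2|tz|\le t^2K^2+z^2/K^2$ and $ue^{u/2}\le e^u-1$ for $u\ge0$ give
\[
\E e^{tz}\le1+\tfrac12t^2\,\E\big(z^2e^{|tz|}\big)\le1+\tfrac12t^2\sigma_0^2e^{t^2K^2/2}\le e^{t^2(K^2+\sigma_0^2)/2},
\]
and \eqref{eq:mgf} follows by independence.

\begin{lemma}[Maximal Inequality]
\label{lem:net}
Let $\mathcal{B}=-\mathcal{B}$ be a nonempty convex subset of $\{g\in\mathbb{R}^n:\|g\|_n\le1\}$. Suppose that $\log N(r,\mathcal{B})\le Dr^{-\alpha}$ for all $r\in(0,1]$, where $\alpha\in(0,2)$. Then, under \eqref{eq:mgf}, for every $\rho>0$,
\[
\Pr\Big(\sup_{g\in\mathcal{B}}|\langle\e,g\rangle_n|>\rho\Big)\le\exp\Big(c_\alpha D-\frac{n\rho^2}{8\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
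Define $\delta\in(0,1)$ by $\delta^{1-\alpha/2}=1/4$, so that $\delta^{-\alpha}=c_\alpha$. For $r\in(0,1]$, let $\mathcal{B}(r)=\{g\in\mathcal{B}:\|g\|_n\le r\}$. Take a smallest cover of $\mathcal{B}$ by balls of radius $\delta r$, and pick one point of $\mathcal{B}(r)$ from each ball that meets it. These points form a set $\mathcal{N}_r$ with $\log|\mathcal{N}_r|\le c_\alpha Dr^{-\alpha}$. Put
\[
U_r=r^{\alpha/2-1}\sup_{g\in\mathcal{B}(r)}\langle\e,g\rangle_n,\qquad
X_r=r^{\alpha/2-1}\max_{g\in\mathcal{N}_r}\langle\e,g\rangle_n.
\]
Every $g\in\mathcal{B}(r)$ is within $2\delta r$ of some $g'\in\mathcal{N}_r$, and $(g-g')/2\in\mathcal{B}(\delta r)$ by convexity and symmetry. Therefore
\begin{equation}
\label{eq:rec}
U_r\le X_r+2\delta^{1-\alpha/2}U_{\delta r}=X_r+\tfrac12U_{\delta r}.
\end{equation}

Fix $t>0$. We apply Jensen's inequality with the exponent $r^\alpha\le1$, bound the maximum by a sum, and use \eqref{eq:mgf}:
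\[
\E e^{2tX_r}\le\big(\E e^{2tr^{-\alpha}X_r}\big)^{r^\alpha}\le\big(|\mathcal{N}_r|\,e^{2t^2\sigma^2r^{-\alpha}/n}\big)^{r^\alpha}\le e^{c_\alpha D+2t^2\sigma^2/n}=:L.
\]
The bound $L$ does not depend on $r$. Let $m=\sup_{0<r\le1}\E e^{tU_r}$, which is finite because $U_r\le\max_i|\e_i|$. By \eqref{eq:rec}, $e^{tU_r}\le\frac12e^{2tX_r}+\frac12e^{tU_{\delta r}}$. Hence $m\le L/2+m/2$, that is, $m\le L$.

By symmetry, $U_1$ is the supremum in the statement. Markov's inequality gives $\Pr(U_1>\rho)\le Le^{-t\rho}$, and we take $t=n\rho/(4\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $\mathcal{F}$ is a linear space, each $\mathcal{B}_j$ is convex and symmetric. It satisfies the hypothesis of Lemma~\ref{lem:net} with $D=A_0n\xi_n$. For logarithmic entropy this follows from $\log(1+1/r)\le1/r$, and for polynomial entropy from $\lambda^{-\alpha}\le\xi_n^{-\alpha/2}=n\xi_n$. The choice of $\kappa$ ensures that $\log p+c_\alpha D\le n\rho^2/(16\sigma^2)$.

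Apply the lemma to each $\mathcal{B}_j$, and the Chernoff bound from \eqref{eq:mgf} to $\pm\langle\e,1\rangle_n$. By a union bound, with probability at least \eqref{eq:prob},
\[
|\langle\e,1\rangle_n|\le\rho\qquad\text{and}\qquad\max_{j}\sup_{g\in\mathcal{B}_j}|\langle\e,g\rangle_n|\le\rho.
\]
The design is fixed, so $\nu_n(f)=\langle\e,f\rangle_n$. Rescaling each component of $f-f^*$ and summing, we obtain
\[
|\nu_n(f)-\nu_n(f^*)|\le\rho\,\Ib(f-f^*)\le\rho M^*\qquad\text{for all }f\in\Floc.
\]
Thus $\mathcal{T}$ occurs, and Theorem~\ref{thm:main} gives \eqref{eq:oracle}. Under the additional assumptions each term on the right of \eqref{eq:quad} is $\precsim s\lambda^2$, which proves \eqref{eq:rate}.
\end{proof}

\end{document}
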